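# What Finite-Anchor Score Matching Learns: A Sharp Threshold and Exact Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step generator can be trained by denoising at a single noise level $\sigma$, with its denoiser replaced by a softmax average of $K$ generated anchors. Existing theory treats this replacement as a small perturbation on a class localized near the truth. We determine what the finite-anchor objective learns when the generator is unrestricted. For a density $f$ on a connected $d$-dimensional manifold, the threshold for consistency is $K\sigma^{d+2}\to\infty$. When $\sigma^{-d}\ll K\ll\sigma^{-d-2}$, the generator finds the correct manifold but converges to the density proportional to $\sqrt f$. On a union of manifolds, polynomial budgets do not repair the objective: the mixture weights are distorted, and every component of less than maximal dimension disappears. Even exact posterior anchors give a biased objective. We then construct two corrections. The first is smooth in the anchors and strictly proper at every budget. The second is exactly unbiased for the ideal denoising loss and uses $O(\sigma^{-d})$ anchors, which is the optimal order. It brings the anchor budget for minimax estimation by manifold-aligned generative transport from superlinear to sublinear in the sample size.

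## 1 Introduction

Denoising score matching turns distribution learning into regression (Hyvärinen, 2005; Vincent, 2011). The regression function is usually a free neural network, from which samples are obtained by iteration. One may instead take it to be the denoiser induced by a generator. The generator is then trained without a critic and sampled in one evaluation.

Tian and Shen (2026) developed this idea as manifold-aligned generative transport (MAGT). They proved that one noise level suffices for the minimax Wasserstein rate when the exact loss is minimized near a pilot estimate. The exact loss contains an intractable posterior mean, so the implemented method averages $K$ generated points, called anchors, with softmax weights. Their analysis of this step bounds the added error by $(K\sigma^{d+4})^{-1/2}$, within the localized class and under a domination condition. It does not identify what the implemented objective learns with a flexible generator, or how many anchors it needs.

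We answer these questions by comparing two small quantities. An incorrect density along the manifold changes the denoising risk by order $\sigma^4$. The Monte Carlo variance of the denoiser adds a term of order $\sigma^{2-d}/K$, which the generator can reduce by moving mass toward regions with few data. The variance therefore dictates the fitted density until $K$ reaches $\sigma^{-d-2}$. This happens although the importance weights stop degenerating at the much smaller budget $\sigma^{-d}$. The main difficulty is to prove that no irregular generator, with atoms or several sheets below the noise scale, can escape this trade-off.

The paper makes three contributions.

1. **Theory.** We identify the limit of all nearly optimal generated laws in four regimes, without any regularity condition on those laws (Theorem 1). This gives the sharp consistency threshold. The limits also hold for empirical minimizers over arbitrarily large networks (Theorem 2). Exact posterior anchors have the opposite bias and sharpen the density (Theorem 3).

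2. **Methodology.** We give a stick-breaking loss whose unique population minimizer is the data law, for every data law, noise level and mean anchor budget (Theorem 4).

3. **Computation.** We show that $\sigma^{-d}$ is the necessary and sufficient order of the number of anchors for unbiased evaluation of the ideal loss with bounded relative variance (Theorem 5). This lowers the minimax budget of MAGT from $n^{1+6/(2\eta+d)}$ to $n^{d/(2\eta+d)}$, where $\eta$ is the density smoothness.

Section 2 defines the objectives and relates them to earlier work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplement.

## 2 Finite-anchor score matching

### 2.1 The softmax objective

Let $P$ be the data law on $\mathbb R^D$, and let $Q=h_\#\pi$ be the law generated by a map $h$ from a base law $\pi$. We use additive noise,
$$Y=X+\sigma Z,\qquad X\sim P,\quad Z\sim\mathcal N(0,I_D).$$
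The variance-preserving schedule of MAGT reduces to this form with $\sigma^2=t/(1-t)$. For a finite measure $\mu$, write $\mu\varphi=\int\varphi\,d\mu$ and define
$$w_y(a)=e^{-|y-a|^2/(2\sigma^2)},\qquad \mu^y(da)=\frac{w_y(a)\,\mu(da)}{\mu w_y},\qquad m_\mu(y)=\int a\,\mu^y(da).$$
Thus $\mu^y$ is the posterior and $m_\mu$ is the denoiser. With the score $s_\mu(y)=\nabla\log\mu w_y$, differentiation gives
$$m_\mu(y)=y+\sigma^2s_\mu(y),\qquad \operatorname{Cov}(\mu^y)=\sigma^2\nabla m_\mu(y).\tag{1}$$
The ideal loss is
$$\ell_\infty(x;Q)=\mathbb E\,|x-m_Q(x+\sigma Z)|^2 .$$

Draw anchors $A_1,\dots,A_K$ independently from $Q$ and put $\xi=\sum_j\delta_{A_j}$. Then $m_\xi(y)$ is their softmax average. Up to a positive factor, the population objective of MAGT with anchors from the base law is $\mathbb E|X-m_\xi(Y)|^2$. Subtracting the Bayes risk leaves
$$\mathcal E(Q)=\mathbb E\,|m_\xi(Y)-m_P(Y)|^2.\tag{2}$$

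### 2.2 Two corrected losses

**Stick-breaking loss.** Fix a real number $K>0$. A *bank* consists of $N$ independent anchors from $Q$, where $N$ is geometric on $\{0,1,\dots\}$ with mean $K$. Set
$$V(y)=\sum_{j\le N}(A_j-y)\,w_y(A_j)\prod_{i<j}\{1-w_y(A_i)\},\qquad R(y)=\prod_{j\le N}\{1-w_y(A_j)\}.$$
Take two independent banks $(V,R)$ and $(V',R')$. Take also one further anchor $A_0$ and an independent corruption $Y_0=A_0+\sigma Z_0$. Define
$$\ell^{\rm sb}(X,Y;Q)=\langle X-Y-V(Y),\,X-Y-V'(Y)\rangle+R'(Y_0)\,\langle A_0-Y_0,\,V(Y_0)\rangle.\tag{3}$$
This loss is smooth in the anchors and uses $2K+1$ of them on average.

**Rejection loss.** Draw $Z'\sim\mathcal N(0,\tfrac23I_D)$ and put $y=x+\sigma Z'$. Draw anchors from $Q$, accepting an anchor $a$ with probability $w_y(a)$, until two anchors $A,A'$ have been accepted. Define
$$\ell^{\rm rej}(x;Q)=(2/3)^{D/2}e^{|Z'|^2/4}\,\langle x-A,\,x-A'\rangle.\tag{4}$$
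The narrower corruption keeps the mean running time finite, and the prefactor corrects for it.

### 2.3 Comparisons with earlier work

The error of self-normalized importance sampling at a fixed target is well understood (Agapiou et al., 2017). Its bias can be reduced (Cardoso et al., 2022), and Zhang et al. (2026) do so for the softmax centroids of drifting models (Deng et al., 2026). These results concern the estimated mean. Our subject is the minimizer of a squared loss containing that estimate. It is displaced by the variance of the estimate, which bias reduction does not remove.

At $\sigma=0$, the softmax objective becomes implicit maximum likelihood estimation (Li and Malik, 2018), or equivalently random quantization. The exponent $d/(d+2)$ in Theorem 1(i) is therefore Zador's (Zador, 1982; Graf and Luschgy, 2000), and we include that regime to complete the picture. Thiede and Brahma (2019) reported a square-root distortion for an unsquared nearest-neighbor loss. The square root in Theorem 1(ii) has a different origin, since it occurs when the number of effective anchors diverges.

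The corrections use several known devices. Products of independent estimates are the double-sampling device of Baird (1995). Exact posterior simulation by rejection is standard (Wilkinson, 2013), and van Opheusden et al. (2020) sample until acceptance to obtain unbiased log-likelihoods. Stick-breaking weights have replaced softmax in attention (Tan et al., 2025). Kernel scores (Gneiting and Raftery, 2007) and the discrete losses of Frongillo et al. (2023) are proper losses computable from model samples. Zhang et al. (2022) add a common background density to the Fisher divergence to cure its insensitivity to mixture weights (Wenliang and Kanagawa, 2020). The loss (3) estimates a divergence of that type without bias, using only generator samples.

## 3 Theory

### 3.1 Model and population risk

**Assumption 1 (Data law).** The support of $P$ is a disjoint union $\mathcal M=M_1\cup\dots\cup M_J$ of compact connected $C^3$ submanifolds without boundary, of dimensions $1\le d_i<D$. With $\nu$ denoting volume on each component, $P=f\nu$ for a positive $C^1$ function $f$.

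Let $d=\max_id_i$, and let $M$ be the union of the components of dimension $d$. Call a probability law $G=g\nu$ on $\mathcal M$ *regular* if $g$ is positive and $C^1$.

Unless stated otherwise, limits are taken along a sequence with $K\to\infty$ and $\sigma\to0$, and the sequence index is suppressed. Put
$$\lambda=K\sigma^d,\qquad \kappa=K\sigma^{d+2},\qquad
\varepsilon=\begin{cases}\sigma^2/\lambda,&\lambda\ge1,\\ K^{-2/d},&\lambda<1,\end{cases}\qquad c_d=\frac d2(4\pi)^{-d/2}.$$
The quantity $\varepsilon$ is the order of the smallest attainable risk.

**Assumption 2 (Near optimality).** The generated laws $Q$ are Borel probability measures on $\mathbb R^D$ satisfying
$$\mathcal E(Q)\le\inf_{G\text{ regular}}\mathcal E(G)+o(\varepsilon).$$

This covers minimizers over all laws, and over any class that approximates the regular laws well enough. Nothing is assumed about the support, dimension or smoothness of $Q$.

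### 3.2 The law learned with softmax anchors

**Theorem 1 (Limit law).** Under Assumptions 1–2, in each of the following regimes $Q$ converges weakly to a law $Q_*=g_*\nu$ carried by $M$.

(i) If $\lambda\to0$, then $g_*\propto f^{d/(d+2)}$.

(ii) If $\lambda\to\infty$ and $\kappa\to0$, then $g_*\propto\sqrt f$.

(iii) If $\kappa\to\kappa_0\in(0,\infty)$, then $g_*=fe^{U_*}$, where $U_*$ is the unique minimizer of
$$F(U)=\kappa_0\int_M f\,|\nabla_{\!M}U|^2\,d\nu+c_d\int_Me^{-U}d\nu\tag{5}$$
over $U\in H^1(M)$ with $\int_Mfe^U d\nu\le1$. Moreover, $g_*\propto f$ only if $f$ is constant on $M$.

(iv) If $\kappa\to\infty$, and either $J=1$ or $\sigma^2\log K\to0$, then for each $M_i\subset M$,
$$Q_*(\,\cdot\mid M_i)=P(\,\cdot\mid M_i),\qquad Q_*(M_i)\propto\sqrt{P(M_i)\,\nu(M_i)}.$$

In every regime the generated mass concentrates on the data support, so an off-manifold diagnostic does not reveal the error. In every regime the components of dimension less than $d$ receive no limiting mass, whatever their probability.

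Part (iv) includes all polynomial budgets above the threshold. For example, two congruent components with probabilities $0.99$ and $0.01$ are generated with probabilities close to $0.91$ and $0.09$.

**Corollary 1 (Sharp threshold).** Fix $1\le d<D$ and consider data laws satisfying Assumption 1 with $J=1$. If $K\sigma^{d+2}\to\infty$, then for every such $P$, every sequence satisfying Assumption 2 converges weakly to $P$. Otherwise there is such a $P$ for which no sequence satisfying Assumption 2 converges to $P$.

The same limits describe training on a finite sample. Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, and set
$$\widehat L(Q)=\frac1n\sum_{i=1}^n\mathbb E_\xi|X_i-m_\xi(Y_i)|^2 .$$
This is the criterion optimized by stochastic gradients with fresh anchors.

**Theorem 2 (Empirical minimizers).** Suppose Assumption 1 and one of the regimes of Theorem 1 hold, and that $K\log(n/\sigma)=o(n\varepsilon)$. Let $\mathcal H_n$ be any classes of maps into a fixed cube containing $\mathcal M$, such that the laws of some $h_n\in\mathcal H_n$ satisfy Assumption 2. If $\widehat h$ minimizes $\widehat L(h_\#\pi)$ over $\mathcal H_n$ up to $o(\varepsilon)$, then $W_2(\widehat h_\#\pi,Q_*)\to0$ in probability.

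There is no upper bound on the size of $\mathcal H_n$. If $\pi$ has a Lebesgue density, sufficiently large ReLU networks clipped to the cube qualify. Indeed, their laws are weakly dense among laws on the cube, where $\mathcal E$ is weakly continuous for fixed $(K,\sigma)$.

**Proof strategy.** For a regular candidate and $\lambda\to\infty$, the leading terms of the risk are
$$\sigma^4\int f\,\Big|\nabla_{\!\mathcal M}\log\frac gf\Big|^2d\nu+\frac{c_d\,\sigma^2}{\lambda}\int_M\frac fg\,d\nu.$$
Two facts give a matching lower bound for arbitrary $Q$. First, the softmax denoiser is the gradient of a convex function. A small local risk therefore forces the anchors, viewed at scale $\sigma$, to resemble Lebesgue measure on the tangent plane, and this fixes their variance. Second, the anchor-averaged error is exactly a gradient. Its potential is bounded in $H^1(M)$ and identifies the logarithm of the local generated mass.

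### 3.3 Exact posterior anchors

MAGT also uses proposals that approximate the posterior. A perfect proposal has constant importance weights, and the objective becomes
$$L^{\rm post}(Q)=\mathbb E\Big|X-\frac1K\sum_{j=1}^KA_j\Big|^2,\qquad A_1,\dots,A_K\mid X,Y\ \overset{\rm iid}{\sim}\ Q^Y .$$

**Theorem 3 (Posterior anchors sharpen).** For every compactly supported $P$, every $Q$, and all $K\ge1$ and $\sigma>0$,
$$L^{\rm post}(Q)=\sigma^4\,\mathbb E\Big|s_Q(Y)-\Big(1+\frac1{2K}\Big)s_P(Y)\Big|^2+C(P,K,\sigma).$$
If Assumption 1 holds with $J=1$, then for fixed $K$ and regular $G=g\nu$, as $\sigma\to0$,
$$\frac{L^{\rm post}(G)-L^{\rm post}(P)}{\sigma^4}\to\int f\,\Big|\nabla_{\!M}\log\frac g{f^{1+1/(2K)}}\Big|^2d\nu-\frac1{4K^2}\int f\,|\nabla_{\!M}\log f|^2d\nu .$$
The unique regular minimizer of the limit is $g\propto f^{1+1/(2K)}$.

### 3.4 Properness and optimal anchor cost

Write $p(y)=Pw_y$, $q(y)=Qw_y$ and $Z_\sigma=(2\pi\sigma^2)^{D/2}$. The smoothed laws $P_\sigma$ and $Q_\sigma$ have densities $p/Z_\sigma$ and $q/Z_\sigma$.

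**Theorem 4 (Strict properness at every budget).** For all Borel laws $P,Q$ on $\mathbb R^D$ and all $K,\sigma>0$,
$$\mathbb E\,\ell^{\rm sb}(X,Y;Q)-\mathbb E\,\ell^{\rm sb}(X,Y;P)=\mathcal D(P,Q):=\frac{\sigma^4}{Z_\sigma}\int\Big(p+\frac1K\Big)\Big|\nabla\log\frac{1+Kq}{1+Kp}\Big|^2dy .$$
This quantity vanishes only when $Q=P$. If Assumption 1 holds with all $d_i=d$, and if $D\ge3$, $\sigma\le1$ and $K=\sigma^{-d}$, then every $Q$ satisfies
$$\operatorname{TV}(P_\sigma,Q_\sigma)\le C_P\big\{\sigma+\sigma^{-2}\mathcal D(P,Q)^{1/2}\big\}.\tag{6}$$

Inequality (6) needs no connectedness. Wrong mixture weights thus have a cost polynomial in $\sigma$, whereas their cost under the ideal loss is exponentially small (Lemma S5).

For the ideal loss itself, consider the local growth condition
$$Q\{B(x,\sigma)\}\ge\sigma^d/C_0,\qquad Q\{B(x,r)\}\le C_0r^d\quad(r\ge\sigma).\tag{7}$$

**Theorem 5 (Exact evaluation at optimal cost).**

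(a) For all $Q$, $x$ and $\sigma$, we have $\mathbb E\,\ell^{\rm rej}(x;Q)=\ell_\infty(x;Q)$. Under (7), the expected number of anchors is at most $C\sigma^{-d}$, and $\mathbb E\,\ell^{\rm rej}(x;Q)^2\le C\sigma^4$. Here $C$ depends only on $C_0$, $d$ and $D$.

(b) Let $P$ satisfy Assumption 1, fix $x\in M$, and put $P'=(1-\sigma^d)P+\sigma^d\delta_x$. Both laws satisfy (7). Consider any sequential procedure that accesses $Q$ only through independent draws. Suppose that for $Q\in\{P,P'\}$ it is unbiased for $\ell_\infty(x;Q)$, with second moment at most $C_1\sigma^4$. Then, for small $\sigma$, its expected number of draws under $P$ is at least $c\,\sigma^{-d}/C_1$, where $c=c(P,x)>0$.

**Minimax comparison.** Tian and Shen (2026, Theorem 2) consider laws generated by uniformly regular $C^{\eta+1}$ embeddings of a compact $d$-manifold, with $\eta>2$ and $d>2$ (their Assumptions 1–2). At their noise level $\sigma\asymp n^{-1/(2\eta+d)}$, they minimize $n^{-1}\sum_i\ell_\infty(X_i;h_\#\pi)$ over a pilot-localized spline class. They prove that the minimizer has the minimax risk $\mathbb EW_2\lesssim n^{-(\eta+1)/(2\eta+d)}$.

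Their Appendices D.3 and D.5 show that the following holds outside a pilot event of probability $O(n^{-2})$. Every candidate has a density bounded above and below, on a manifold with reach bounded below that lies within $o(\sigma)$ of the true support. Hence (7) holds at every observation, and Theorem 5(a) gives the next result.

**Corollary 2 (Sublinear minimax budget).** In that setting, minimizing the anchor-averaged rejection loss gives the same estimator, and hence the rate $n^{-(\eta+1)/(2\eta+d)}$. Outside the exceptional pilot event, one evaluation of $\ell^{\rm rej}$ uses $O(n^{d/(2\eta+d)})$ anchors on average.

*Table 1: Anchors per loss evaluation at $\sigma\asymp n^{-1/(2\eta+d)}$, for connected support.*

| Loss | Budget | Guarantee | Candidates |
|---|---|---|---|
| Softmax (Tian and Shen, 2026, Appendix D.7) | $n^{1+6/(2\eta+d)}$ | Sufficient for the minimax rate | Localized, dominated |
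| Softmax (Corollary 1) | $\gg n^{(d+2)/(2\eta+d)}$ | Necessary and sufficient for population consistency | All laws |
| Rejection (Corollary 2) | $n^{d/(2\eta+d)}$ | Sufficient for the minimax rate | Localized |
| Stick-breaking (Theorem 4) | $2K+1$, any $K>0$ | Population minimizer equals $P$ | All laws |

## 4 Discussion

Finite anchors change the target of single-level score matching. Anchors from the base law flatten the density, and posterior anchors sharpen it. Nondegenerate importance weights do not certify an adequate budget, because the square-root regime begins only after the effective number of anchors diverges. The distortion can be removed by changing the loss, at a cost smaller by a factor $\sigma^2$ than the softmax threshold.

Several questions remain. When $K\sigma^d$ has a finite positive limit, we prove that consistency fails for some data law but do not identify the limit. Our results concern minimizers of anchor-averaged criteria and the cost of one loss evaluation. They do not cover convergence of gradient methods, quasi–Monte Carlo anchors, or alternating schemes that freeze the proposal. Finally, Corollary 2 retains the localized class of Tian and Shen, and we have not proved a minimax rate for the stick-breaking loss.

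## Supplementary Materials

## A Proofs for Section 3.2

**Notation.** Let $\gamma=\mathcal N(0,I_D)$ and $\langle z\rangle=1+|z|$. Let $\omega_d$ be the volume of the unit $d$-ball, and let $\Pi_x$ be the tangent projection at $x\in\mathcal M$. Write $\mathcal A$ for the anchor set and $S(y)=\xi w_y$. The symbol $\operatorname{Var}_\xi$ denotes the trace of the covariance over the anchors. For $x\in M$, put
$$g_r(x)=\frac{Q\{B(x,r)\}}{\omega_dr^d},\qquad b_d=\int_0^\infty e^{-\omega_dr^d}\,2r\,dr .$$
Constants may depend on $P$ and on a fixed regular law $G$. Every regular law satisfies
$$G\{B(x,r)\}\asymp\min(r,1)^{d_i},\qquad x\in M_i,\ r>0.\tag{S1}$$
To prove convergence it suffices to find, within any subsequence, a further subsequence with the claimed limit. We extract subsequences without relabeling.

**Proof roadmap.** Appendices A.1 and A.2 derive the results of Section 3.2 from five lemmas. Appendix A.3 proves the three lemmas about arbitrary laws, including the key rigidity result, Lemma S3. Appendix A.4 proves the two about regular laws.

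### A.1 Proof of Theorem 1

Steps 1–4 treat regimes (ii)–(iv), where $\lambda\to\infty$ and $\sigma^4/\varepsilon=\kappa$. In regime (ii), read $F$ with $\kappa_0=0$. In regime (iv), restrict $F$ to functions constant on each component and omit its gradient term.

**Step 1: upper bound.** Take $U\in C^1(M)$ in the domain of $F$ with $\int_Mfe^Ud\nu=1$. Let $G$ have density $(1-\delta)fe^U$ on $M$ and a constant multiple of $f$ on $\mathcal M\setminus M$, with $\delta=0$ if the latter set is empty. For anchors from $G$, with all functions evaluated at $Y$,
$$\mathcal E(G)=\mathbb E|m_\xi-m_G|^2+2\,\mathbb E\langle\mathbb E_\xi m_\xi-m_G,\,m_G-m_P\rangle+\mathbb E|m_G-m_P|^2 .$$
Divide by $\varepsilon$ and apply Lemma S5. The first term tends to $c_d(1-\delta)^{-1}\int_Me^{-U}d\nu$.

In regimes (ii) and (iii), the last term tends to $\kappa_0\int_Mf|\nabla_{\!M}U|^2d\nu$. In regime (iv), it is zero if $J=1$, and otherwise is at most $CK\sigma^{d-2}e^{-c/\sigma^2}\to0$. The middle term tends to zero by Cauchy–Schwarz. Assumption 2 and $\delta\downarrow0$ give
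$$\limsup\mathcal E(Q)/\varepsilon\le F(U).\tag{S2}$$

**Step 2: local structure of $Q$.** Since $\mathcal E(Q)$ is finite, Lemma S1 gives $\mathbb E\operatorname{dist}(0,\mathcal A)^2<\infty$. The bounds $-\operatorname{dist}(y,\mathcal A)^2/(2\sigma^2)\le\log S(y)\le\log K$ then show that $\mathbb E_\xi\log S(y)$ is finite, with at most quadratic growth. Define
$$u(y)=\mathbb E_\xi\log S(y)-\log(K\,Pw_y),\qquad U_\sigma(x)=\mathbb E\,u(x+\sigma Z).$$
The function $\log S(y)+|y|^2/(2\sigma^2)$ is convex, which justifies differentiation under both expectations. By (1), $\mathbb E_\xi m_\xi-m_P=\sigma^2\nabla u$. For $x\in M$, put
$$e(x)=\varepsilon^{-1}\mathbb E\,|(m_\xi-m_P)(x+\sigma Z)|^2,\qquad v(x)=\varepsilon^{-1}\mathbb E_Z\operatorname{Var}_\xi m_\xi(x+\sigma Z).$$
The bias–variance decomposition and Jensen's inequality give
$$\frac{\mathcal E(Q)}\varepsilon\ge\int_Mfe\,d\nu\ge\int_Mf\,\big\{v+\kappa|\nabla_{\!M}U_\sigma|^2\big\}\,d\nu.\tag{S3}$$
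By (S2), $e$ is bounded in $L^1(M)$. Along a subsequence, therefore, $e(x)/\lambda\to0$ for almost every $x$. At such a point, Lemma S4(a) yields
$$\sigma^{-2}\,\mathbb E\,|m_\xi(x+\sigma Z)-x-\sigma\Pi_xZ|^2\le 2e(x)/\lambda+o(1)\to0 .$$
Thus Lemma S3 applies to the rescaled anchors $(A_j-x)/\sigma$, with $\Lambda=\lambda g_\sigma(x)$. Lemma S4(a) also gives
$$\mathbb E\log(K\,Pw_{x+\sigma Z})=\log\{(2\pi)^{d/2}\lambda f(x)\}-\frac{D-d}2+o(1).$$
Combining the two lemmas, for almost every $x\in M$,
$$\liminf g_\sigma(x)v(x)\ge c_d,\qquad U_\sigma(x)-\log\frac{g_\sigma(x)}{f(x)}\to0.\tag{S4}$$
Lemma S2 gives $\int_Mg_\sigma\,d\nu\le1+o(1)$. By the same lemma, it remains to prove $g_\sigma\to g_*$ almost everywhere along a subsequence.

**Step 3: regime (ii).** Put $\mu_*=c_d(\int_M\sqrt f\,d\nu)^2$ and $H=fv+\mu_*g_\sigma$. Taking $U=\log(g_*/f)$ in (S2), and using (S3), gives $\limsup\int_MH\,d\nu\le2\mu_*$. On the other hand,
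$$H=2\sqrt{\mu_*f\,vg_\sigma}+\big(\sqrt{fv}-\sqrt{\mu_*g_\sigma}\big)^2 .$$
By (S4), the first term has lower limit at least $2\sqrt{\mu_*c_df}=2\mu_*g_*$, whose integral is $2\mu_*$.

Dominated convergence gives $(2\mu_*g_*-H)_+\to0$ in $L^1$. The bound on $\int H$ then gives $H\to2\mu_*g_*$ in $L^1$, and almost everywhere along a subsequence. The squared term must therefore tend to zero. Hence $fv$ and $\mu_*g_\sigma$ both tend to $\mu_*g_*$.

**Step 4: regimes (iii) and (iv).** By (S3), $\nabla_{\!M}U_\sigma$ is bounded in $L^2(M)$, and it tends to zero in regime (iv). Subtract from $U_\sigma$ its mean on each component. By the Poincaré inequality and Rellich's theorem, a subsequence of the centered functions converges weakly in $H^1$ and almost everywhere. We may also assume that the means converge in $[-\infty,\infty]$.

Let $U_\infty$ be the resulting limit of $U_\sigma$. By (S4), $g_\sigma\to fe^{U_\infty}$ and $\liminf fv\ge c_de^{-U_\infty}$ almost everywhere. Fatou's lemma gives
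$$\int_Mfe^{U_\infty}d\nu\le1,\qquad c_d\int_Me^{-U_\infty}d\nu\le\liminf\int_Mfv\,d\nu<\infty .$$
The limiting means are therefore finite, and $U_\infty$ is admissible for $F$. Weak lower semicontinuity in (S3) gives $F(U_\infty)\le\liminf\mathcal E(Q)/\varepsilon$.

The infimum of $F$ is unchanged if it is restricted to the functions of Step 1. To see this, truncate an admissible function above and below, mollify it, and add the constant that makes the constraint an equality. The first two operations approximate all three integrals. The last can only decrease $F$, up to a vanishing error.

Thus (S2) shows that $U_\infty$ minimizes $F$. The minimizer is unique, because $F$ is strictly convex and the constraint is convex. The constraint is active, because adding a positive constant decreases $F$. Hence $g_\sigma$ converges almost everywhere to the probability density $g_*=fe^{U_\infty}$.

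In regime (iv), a candidate with component masses $\alpha_i$ has $F=c_d\sum_iP(M_i)\nu(M_i)/\alpha_i$. Cauchy–Schwarz gives the stated weights.

In regime (iii), suppose $U_*$ is constant. Perturb it by $t\psi$ with $\psi\in C^1(M)$, renormalize, and differentiate at $t=0$. This gives $\int_M\psi\,d\nu/\nu(M)=\int_Mf\psi\,d\nu/P(M)$ for all $\psi$, so $f$ is constant on $M$.

**Step 5: regime (i).** Now $\sqrt\varepsilon=K^{-1/d}$ and $\sigma^2=o(\varepsilon)$. Put $t_r=\omega_dr^dg_{r\sqrt\varepsilon}$ and $t_r^*=\omega_dr^dg_*$. For $L\in[1,\infty]$, define
$$I_L=\int_0^L\!\!\int_Mfe^{-t_r^*}\,d\nu\,2r\,dr,\qquad \psi_L(x)=\int_0^Lf(x)e^{-t^*_r(x)}\omega_dr^d\,2r\,dr .$$
Then $I_\infty=b_d\int_Mfg_*^{-2/d}d\nu$, and $\psi_\infty=(2/d)\,b_d\,fg_*^{-1-2/d}$ is constant on $M$.

Lemma S5(c), with comparators as in Step 1, gives $\limsup\mathcal E(Q)/\varepsilon\le I_\infty$. The Bayes risk is at most $D\sigma^2$, so Lemma S1 yields
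$$\limsup\varepsilon^{-1}\mathbb E\operatorname{dist}(X,\mathcal A)^2\le I_\infty.\tag{S5}$$
The probability that $B(x,r\sqrt\varepsilon)$ contains no anchor is $(1-t_r/K)^K\ge e^{-t_r}-1/K$. Write
$$e^{-t_r}=e^{-t^*_r}-e^{-t_r^*}(t_r-t_r^*)+\beta_r,$$
where $\beta_r\ge0$ by convexity. For finite $L$, Fubini's theorem, the volume bound (S6) and continuity of $f$ and $g_*$ give
$$\int_0^L\!\!\int_Mfe^{-t_r^*}t_r\,d\nu\,2r\,dr=\int Q(da)\int_0^LK\int_{M\cap B(a,r\sqrt\varepsilon)}fe^{-t_r^*}d\nu\,2r\,dr\le\psi_\infty+o(1).$$
Express the second moment in (S5) through its tail probabilities. We obtain
$$\limsup\int_0^1\!\!\int_Mf\beta_r\,d\nu\,2r\,dr\le I_\infty-I_L+\psi_\infty-\int_M\psi_Lg_*\,d\nu .$$
The right side tends to zero as $L\to\infty$. Along a subsequence, for some $r\in(0,1)$, we thus have $\beta_r\to0$ almost everywhere on $M$. Strict convexity gives $g_{r\sqrt\varepsilon}\to g_*$ almost everywhere, and Lemma S2 completes the proof. ∎

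### A.2 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Sufficiency is Theorem 1(iv). Otherwise pass to a subsequence on which $\kappa$ is bounded and both $\kappa$ and $\lambda$ converge in $[0,\infty]$. Fix a connected $P$ with nonconstant density. If $\lambda$ tends to $0$ or $\infty$, parts (i)–(iii) show that the limit differs from $P$.

Suppose that $\lambda\to\lambda_0\in(0,\infty)$. Suppose also that, for every integer $j$, the dilation of $P$ by the factor $j$ is the limit of a nearly optimal sequence. Undoing the dilation gives a sequence that is nearly optimal for $P$ at $(K,\sigma/j)$ and converges to $P$.

From the $j$th sequence choose a term with $K\ge j$ and $K\sigma^d\le2\lambda_0$, with optimality gap at most $\varepsilon(K,\sigma/j)/j$, and within $1/j$ of $P$ in a metric for weak convergence. These terms satisfy Assumption 2 in regime (i) and converge to $P$. This contradicts Theorem 1, so some dilation of $P$ has the required property. ∎

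*Proof of Theorem 2.* For a configuration $\mathbf a$ of $K$ points in the cube, let $m_{\mathbf a}$ be its softmax denoiser, and put
$$\Delta_{\mathbf a}(x,y)=|x-m_{\mathbf a}(y)|^2-|x-m_P(y)|^2 .$$
Then $|\Delta_{\mathbf a}|\le C$ and $\mathbb E\Delta_{\mathbf a}^2\le C\,\mathbb E|m_{\mathbf a}(Y)-m_P(Y)|^2=C\,\mathbb E\Delta_{\mathbf a}$.

Differentiating the softmax shows that moving every point by at most $\sigma^2/n$ changes $\Delta_{\mathbf a}$ by at most $C(1+|y|)/n$. A net of this mesh has log-cardinality at most $CK\log(n/\sigma)$. Put $\delta_n=K\log(n/\sigma)/n$. By Bernstein's inequality and a union bound, with probability tending to one,
$$\Big|\frac1n\sum_i\Delta_{\mathbf a}(X_i,Y_i)-\mathbb E\Delta_{\mathbf a}\Big|\le C\big(\sqrt{\delta_n\,\mathbb E\Delta_{\mathbf a}}+\delta_n\big)\quad\text{for all }\mathbf a .$$
Integrate over $\mathbf a\sim Q^{\otimes K}$. Up to a term independent of $Q$, the criterion $\widehat L(Q)$ differs from $\mathcal E(Q)$ by at most $C\{\sqrt{\delta_n\mathcal E(Q)}+\delta_n\}$, simultaneously for all laws on the cube.

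The comparator $h_n$ has risk $O(\varepsilon)$ by Steps 1 and 5, and $\delta_n=o(\varepsilon)$. On the above event it follows first that $\widehat h$ has risk $O(\varepsilon)$, and then that its law satisfies Assumption 2 with a deterministic remainder. Theorem 1 applies to every sequence of such laws. Weak convergence on the cube implies convergence in $W_2$. ∎

### A.3 Estimates for arbitrary laws

**Lemma S1 (Denoising controls the nearest anchor).** For every finite anchor set and every $x$,
$$\operatorname{dist}(x,\mathcal A)\le\big\{\mathbb E_Z|m_\xi(x+\sigma Z)-x|^2\big\}^{1/2}+\sigma\sqrt D/2 .$$

*Proof.* Call the first term on the right $t$. By (1), for every $y$,
$$\operatorname{dist}(x,\mathcal A)^2\le\int|a-x|^2\,\xi^y(da)=|m_\xi(y)-x|^2+\sigma^2\operatorname{div}m_\xi(y).$$
Average over $y=x+\sigma Z$. Gaussian integration by parts turns the last term into $\sigma\,\mathbb E\langle Z,m_\xi(x+\sigma Z)-x\rangle\le\sigma\sqrt D\,t$. Completing the square proves the claim. ∎

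**Lemma S2 (Local masses).** If $r\to0$, then $\int_Mg_r\,d\nu\le1+o(1)$ uniformly in $Q$. If also $g_r$ converges almost everywhere to a probability density $g_*$ on $M$, then $Q$ converges weakly to $g_*\nu$.

*Proof.* For small $r$, a nonempty set $M\cap B(a,r)$ is a graph of slope $O(r)$ over a subset of a $d$-ball of radius $r$. Therefore
$$\sup_{a\in\mathbb R^D}\nu\{M\cap B(a,r)\}\le\{1+o(1)\}\,\omega_dr^d.\tag{S6}$$
For bounded uniformly continuous $\psi\ge0$, Fubini's theorem gives $\int_M\psi g_r\,d\nu\le Q\psi+o(1)$. Take $\psi=1$ for the first claim. For the second, Fatou's lemma gives $\liminf Q\psi\ge\int_M\psi g_*\,d\nu$. Apply this also to $\|\psi\|_\infty-\psi$. ∎

**Lemma S3 (Local rigidity).** Take $\sigma=1$, and let $\Pi$ be the orthogonal projection onto a subspace $T$ of dimension $d\ge1$. Consider any sequence of laws $Q$ and budgets $K$ such that
$$\mathbb E\,|m_\xi(Z)-\Pi Z|^2\to0 .$$
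Put $\Lambda=KQ\{B(0,1)\}/\omega_d$. Then $\Lambda\to\infty$, and:

(a) $\sqrt\Lambda\,\{m_\xi(z)-m_Q(z)\}$ converges in law to $\mathcal N(0,c_d\Pi/d)$ for every $z$;

(b) $\liminf\Lambda\,\mathbb E_Z\operatorname{Var}_\xi m_\xi(Z)\ge c_d$;

(c) $\mathbb E\log S(Z)=\log\{(2\pi)^{d/2}\Lambda\}-(D-d)/2+o(1)$.

*Proof.* Write $z^\perp=z-\Pi z$, and let $\gamma_T$ be the standard Gaussian law on $T$.

*The random posterior.* The function
$$\varphi(z)=\log\int e^{\langle z,a\rangle}\,\xi^0(da)=\log\frac{S(z)}{S(0)}+\frac{|z|^2}2$$
is convex, vanishes at $0$, and has gradient $m_\xi$. Place all anchors on one probability space. By the Gaussian Poincaré inequality, $\varphi(z)-|\Pi z|^2/2$ minus its $\gamma$-mean tends to zero in mean square.

Along a subsequence, almost surely, this convergence holds for almost every $z$. Convexity makes it locally uniform, and evaluation at $0$ shows that the mean tends to zero. Thus $\varphi(z)\to|\Pi z|^2/2$ for all $z$. Convergence of moment generating functions gives $\xi^0\Rightarrow\gamma_T$.

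Since $\gamma_T$ is nonatomic and charges the open unit ball, the number of anchors in that ball tends to infinity. Every subsequence has a further subsequence with these properties, so they hold in probability along the full sequence. In particular, $\Lambda\to\infty$.

*The deterministic posterior.* Put $s(z)=\mathbb ES(z)$. Then $s(z)\ge\omega_de^{-\langle z\rangle^2/2}\Lambda\to\infty$. Since $w_z\le1$, every bounded $\psi$ satisfies $\operatorname{Var}\xi(\psi w_z)\le\|\psi\|_\infty^2\,s(z)$. Hence $S(z)/s(z)\to1$ in $L^2$, and $\xi^0\psi-Q^0\psi\to0$ in probability. It follows that
$$Q^0\Rightarrow\gamma_T,\qquad s(z)/s(0)\to e^{-|z^\perp|^2/2}.$$
Test the first limit against $\mathbf 1_{B(0,1)}/w_0$, which is bounded and continuous $\gamma_T$-almost everywhere. This gives $\Lambda/s(0)\to(2\pi)^{-d/2}$, and therefore
$$s(z)/\Lambda\to(2\pi)^{d/2}e^{-|z^\perp|^2/2}.\tag{S7}$$
The convex functions $\log\{s(z)/s(0)\}+|z|^2/2$ converge pointwise to $|\Pi z|^2/2$. Their gradients converge as well, so $m_Q(z)\to\Pi z$.

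*Parts (a) and (b).* We have $m_\xi(z)-m_Q(z)=\sum_j\zeta_j/S(z)$, where the vectors $\zeta_j=\{A_j-m_Q(z)\}w_z(A_j)$ are centered and uniformly bounded. A polynomial times $w_z^2/w_0$ is bounded and continuous. The convergence $Q^0\Rightarrow\gamma_T$ therefore gives
$$\frac K\Lambda\,\mathbb E\zeta_1\zeta_1^\top\to\int_T(a-\Pi z)(a-\Pi z)^\top e^{-|a-z|^2}da=\tfrac12\pi^{d/2}e^{-|z^\perp|^2}\,\Pi .$$
Lindeberg's theorem, (S7) and Slutsky's lemma prove (a). The variance is half the mean squared distance between two independent copies, so it is lower semicontinuous under convergence in law. Fatou's lemma in $z$ now proves (b).

*Part (c).* Fix $z$. On $\{S\ge s/2\}$ we have $|\log(S/s)|\le2|S/s-1|$, whose mean tends to zero. The complement has probability at most $4/s$, and on it
$$0\le-\log(S/s)\le\log s+\operatorname{dist}(z,\mathcal A)^2/2 .$$
By Lemma S1, $\operatorname{dist}(z,\mathcal A)\le|z|+2\sqrt D+\|m_\xi-\Pi\|_{L^2(\gamma)}$, and the last term tends to zero in mean square. Hence $\mathbb E\log(S/s)\to0$.

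By (S7), the function
$$r(z)=\mathbb E_\xi\log S(z)+|z^\perp|^2/2-\log\{(2\pi)^{d/2}\Lambda\}$$
thus tends to zero pointwise. Its gradient $\mathbb E_\xi m_\xi(z)-\Pi z$ tends to zero in $L^2(\gamma)$. The Gaussian Poincaré inequality gives $r-\gamma r\to0$ in $L^2(\gamma)$. Hence $\gamma r\to0$, which is (c). ∎

### A.4 Estimates for regular laws

**Lemma S4 (Posterior and anchor moments).** Let $G=g\nu$ be regular and draw the anchors from $G$. Let $x\in M_i$, $y=x+\sigma z$, $\sigma\le1$ and $\lambda_i=K\sigma^{d_i}$.

(a) For $r\ge4\langle z\rangle$ and $k\ge1$,
$$G^y\{|a-x|\ge\sigma r\}\le Ce^{-r^2/8},\qquad \int|a-x|^k\,dG^y\le C_k\sigma^k\langle z\rangle^k.$$
These two bounds hold for any law satisfying (7). As $\sigma\to0$, the law of $(a-x)/\sigma$ under $G^y$ converges with all moments to $\mathcal N(\Pi_xz,\Pi_x)$. Moreover,
$$\sigma^{-d_i}Gw_y\to(2\pi)^{d_i/2}g(x)e^{-|z-\Pi_xz|^2/2},\qquad|\log(\sigma^{-d_i}Gw_y)|\le C\langle z\rangle^2 .$$

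(b) For $k\ge1$, $\ \mathbb E\int|a-x|^k\,d\xi^y\le C_k(\sigma\langle z\rangle+K^{-1/d_i})^k$.

(c) If $\lambda_i\ge1$, then $\mathbb E|m_\xi(y)-m_G(y)|^4\le C\sigma^4\lambda_i^{-2}\langle z\rangle^C$.

*Proof.* For $r\ge4\langle z\rangle$, let $E_r=\{a:\sigma r\le|a-x|<2\sigma r\}$. On this annulus, $w_y\le e^{-9r^2/32}$.

(a) The ball $B(x,\sigma)$ gives $Gw_y\ge c\sigma^{d_i}e^{-\langle z\rangle^2/2}$. Hence $G^y(E_r)\le Cr^{d_i}e^{-r^2/4}$. Dyadic summation gives the tail and moment bounds, and also $Gw_y\le C\sigma^{d_i}\langle z\rangle^{d_i}$. After the change of variable $a\mapsto(a-x)/\sigma$, the measure $\sigma^{-d_i}G$ converges vaguely to $g(x)$ times Lebesgue measure on the tangent space. Together with the tail bound, this proves the limits.

(b) The annulus has no mass unless $\sigma r\le\operatorname{diam}\mathcal M$, so assume this. Let $N'$ and $N$ count the anchors in $E_r$ and in $B(x,\sigma r/4)$, and let $p'$ and $p$ be the masses of these sets. Anchors in the ball have weight at least $e^{-r^2/8}$. Thus
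$$\xi^y(E_r)\le\mathbf 1_{\{N=0\}}+2e^{-5r^2/32}\frac{N'}{N+1}.$$
By (S1),
$$\mathbb E\frac{N'}{N+1}=Kp'\,\mathbb E\frac1{1+\operatorname{Bin}(K-1,p)}\le\frac{p'}p\le C,\qquad \mathbb P(N=0)\le e^{-c\lambda_ir^{d_i}}.$$
Sum dyadically, starting from $r=4\langle z\rangle+\lambda_i^{-1/d_i}$.

(c) Let $a_*$ be a point of $\mathcal M$ nearest to $y$, and put $\bar w=w_y/w_y(a_*)$. Then $\bar w\le1$ on $\mathcal M$, and $\bar w\ge e^{-3/2}$ on $B(a_*,\sigma/\langle z\rangle)$. Also $B(x,\sigma)\subset B(a_*,2\sigma\langle z\rangle)$. Hence (S1) gives
$$s:=KG\bar w\ge c\,\lambda_i\langle z\rangle^{-C}.$$
Since $\bar w(a)\le\min\{1,e^{|z|^2/2}w_y(a)\}$, part (a) gives $|a-m_G(y)|\,\bar w(a)^{1/2}\le C\sigma\langle z\rangle$ on $\mathcal M$. The centered vectors $\zeta_j=\{A_j-m_G(y)\}\bar w(A_j)$ therefore satisfy
$$\mathbb E\Big|\sum_j\zeta_j\Big|^4\le C\sigma^4\langle z\rangle^4(s^2+s).$$
Now $m_\xi(y)-m_G(y)=\sum_j\zeta_j/\xi\bar w$. The event $\{\xi\bar w\ge s/2\}$ contributes at most $C\sigma^4\langle z\rangle^4(s^{-2}+s^{-3})$ to its fourth moment. The complement has probability at most $e^{-s/8}$ by the Chernoff bound. By Cauchy–Schwarz and parts (a)–(b) with $k=8$, it contributes at most $C\sigma^4\langle z\rangle^4e^{-s/16}$. The lower bound on $s$ completes the proof. ∎

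**Lemma S5 (Risk of a regular law).** Let $G=g\nu$ be regular, put $\rho=g/f$, and draw the anchors from $G$.

(a) The vector $\sigma^{-2}(m_G-m_P)(x+\sigma z)$ is bounded by $C\langle z\rangle^2$ and tends to $\nabla_{\!\mathcal M}\log\rho(x)$. If $\rho$ is constant on each component, then $\mathbb E|m_G(Y)-m_P(Y)|^2\le Ce^{-c/\sigma^2}$.

(b) If $\lambda\to\infty$, then
$$\varepsilon^{-1}\mathbb E|m_\xi(Y)-m_G(Y)|^2\to c_d\int_M\frac fg\,d\nu,\qquad\varepsilon^{-1}\mathbb E|\mathbb E_\xi m_\xi(Y)-m_G(Y)|^2\to0 .$$

(c) If $\lambda\to0$, then $\limsup\mathcal E(G)/\varepsilon\le b_d\int_Mfg^{-2/d}\,d\nu$.

*Proof.* (a) We have $m_G(y)-m_P(y)=\operatorname{Cov}_{P^y}\{a-x,\rho(a)-\rho(x)\}/P^y\rho$. Lemma S4(a) gives the bound and the limit. In the locally constant case, $\rho(a)=\rho(x)$ unless $|a-x|$ exceeds a fixed positive number. Apply the tail bound of Lemma S4(a), together with the Gaussian tail of $Z$.

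(b) Fix $x\in M$. Lemma S4(a) and (c) verify the hypothesis of Lemma S3 after rescaling, with $\Lambda/\lambda\to g(x)$. Lemma S3(a) and the fourth-moment bound show that $\varepsilon^{-1/2}(m_\xi-m_G)(x+\sigma z)$ has mean tending to zero and second moment tending to $c_d/g(x)$. Lemma S4(c) permits dominated convergence in $(x,z)$. It also bounds the contribution of each lower-dimensional component by $C\lambda/\lambda_i\to0$.

(c) We have $\mathcal E(G)\le\mathbb E|X-m_\xi(Y)|^2\le\mathbb E\int|a-X|^2\,d\xi^Y$. By Lemma S4(b), the lower-dimensional components contribute $o(\varepsilon)$.

Fix $x\in M$, $z$ and $\delta>0$, and let $\Delta=\operatorname{dist}(x,\mathcal A)$. We claim that $\xi^y\{|a-x|>\Delta+\delta\sqrt\varepsilon\}\to0$ in mean. Anchors outside $B(x,L\sqrt\varepsilon)$ have expected posterior mass at most $C_z/L^2$, by Lemma S4(b). That ball contains $O(L^d)$ anchors on average. Relative to the anchor nearest $x$, each anchor in the displayed set has weight at most
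$$\exp\{-(\delta\sqrt\varepsilon-2\sigma|z|)^2/(2\sigma^2)\}\to0.$$
Letting $L\to\infty$ proves the claim.

The claim and Lemma S4(b) with $k=4$ give, after $\delta\downarrow0$,
$$\limsup\varepsilon^{-1}\mathbb E\int|a-x|^2\,d\xi^y\le\lim\varepsilon^{-1}\mathbb E\Delta^2=b_d\,g(x)^{-2/d}.$$
The last equality holds because $\mathbb P(\Delta>r\sqrt\varepsilon)$ tends to $e^{-\omega_dg(x)r^d}$ and is bounded by $e^{-cr^d}$. Integrate over $(x,z)$, using Lemma S4(b) for domination. ∎

## B Proofs for Sections 3.3 and 3.4

For any law $Q$, nonnegativity of the relative entropy of $Q^y$ with respect to $Q$ gives
$$\int|a-y|^2\,dQ^y\le-2\sigma^2\log Qw_y\le C_{Q,\sigma}(1+|y|^2).\tag{S8}$$

### B.1 Proof of Theorem 3

Conditioning on $(X,Y)$ and using (1),
$$L^{\rm post}(Q)=\mathbb E|X-m_P(Y)|^2+\sigma^4\,\mathbb E|s_Q(Y)-s_P(Y)|^2+\frac{D\sigma^2+\sigma^4\,\mathbb E\operatorname{div}s_Q(Y)}K.\tag{S9}$$
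By (S8), $s_Q$ and its Jacobian have polynomial growth. Integration by parts gives $\mathbb E\operatorname{div}s_Q(Y)=-\mathbb E\langle s_Q(Y),s_P(Y)\rangle$. Completing the square proves the identity.

For the limit, put $\rho=g/f$, $u(y)=\log(Gw_y/Pw_y)$ and $U(x)=\mathbb E\,u(x+\sigma Z)$. Then (S9) gives
$$\sigma^{-4}\{L^{\rm post}(G)-L^{\rm post}(P)\}=\mathbb E|\nabla u(Y)|^2+\frac1K\int f\,\Delta U\,d\nu .$$
By Lemma S5(a), the first term tends to $\int f|\nabla_{\!M}\log\rho|^2d\nu$, and $\nabla U\to\nabla_{\!M}\log\rho$ boundedly on $M$. With $\mathbf H$ the mean curvature vector and $\Pi_x^\perp=I-\Pi_x$,
$$\Delta U=\Delta_MU-\langle\mathbf H,\nabla U\rangle+\operatorname{tr}(\Pi_x^\perp\nabla^2U)\qquad\text{on }M.$$
The middle term tends to zero boundedly, because $\mathbf H$ is normal.

For the last term, use $\sigma^4\nabla^2u(y)=\operatorname{Cov}(G^y)-\operatorname{Cov}(P^y)$. For $a\in M$ and $y=x+\sigma z$,
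$$|\Pi_x^\perp(a-x)|\le C|a-x|^2,\qquad\Big|\frac{dG^y}{dP^y}(a)-1\Big|\le C(|a-x|+\sigma\langle z\rangle).$$
By Lemma S4(a), the normal traces of the two covariances differ by $O(\sigma^5\langle z\rangle^5)$. Thus the last term is $O(\sigma)$.

Integration by parts on $M$ now gives $\int f\Delta U\,d\nu\to-\int f\langle\nabla_{\!M}\log f,\nabla_{\!M}\log\rho\rangle\,d\nu$. Completing the square gives the stated limit. Its minimizer is unique because $M$ is connected. ∎

### B.2 Proof of Theorem 4

Since $|V|\le N\sigma$ and $0\le R\le1$, the loss is integrable. Put $\theta=K/(K+1)$, so that $\mathbb P(N\ge j)=\theta^j$. Using $\int(a-y)w_y(a)\,Q(da)=\sigma^2\nabla q(y)$, we obtain
$$\mathbb EV=\sigma^2\nabla q\sum_{j\ge1}\theta^j(1-q)^{j-1}=\sigma^2\nabla\log(1+Kq)=:\beta_Q,\qquad \mathbb ER=\frac1{1+Kq}.$$
By independence of the banks, the first term of (3) has mean
$$\mathbb E|X-Y-\beta_Q(Y)|^2=D\sigma^2+Z_\sigma^{-1}\int\big\{p|\beta_Q|^2-2\sigma^2\langle\nabla p,\beta_Q\rangle\big\}\,dy .$$
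The second term has mean
$$Z_\sigma^{-1}\int\frac{\sigma^2\langle\nabla q,\beta_Q\rangle}{1+Kq}\,dy=\frac1{KZ_\sigma}\int|\beta_Q|^2\,dy .$$
Since $\sigma^2\nabla p=(p+1/K)\beta_P$, the total is
$$D\sigma^2+Z_\sigma^{-1}\int(p+1/K)\big\{|\beta_Q|^2-2\langle\beta_P,\beta_Q\rangle\big\}\,dy.$$
Subtracting its value at $Q=P$ proves the identity.

The function $u=\log\{(1+Kq)/(1+Kp)\}$ is smooth and vanishes at infinity. If $\mathcal D=0$, then $u=0$, so $q=p$. Gaussian convolution is injective, and hence $Q=P$.

For (6), let $t=2\sqrt{\log(e/\sigma)}$, and let $\Omega$ be the $t\sigma$-neighborhood of $\mathcal M$. Then $P_\sigma(\Omega^c)\le C\sigma$, $|\Omega|\le C(t\sigma)^{D-d}$ and $p+1/K\le C\sigma^d$. Also
$$p-q=(p+1/K)(1-e^u)\le(p+1/K)|u|,\qquad \|\nabla u\|_2^2\le KZ_\sigma\mathcal D/\sigma^4 .$$
Hölder's inequality and the Sobolev inequality $\|u\|_{2D/(D-2)}\le C\|\nabla u\|_2$ give
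$$\operatorname{TV}(P_\sigma,Q_\sigma)=Z_\sigma^{-1}\int(p-q)_+\,dy\le C\sigma+C\sigma^{d-D}\,|\Omega|^{1/2+1/D}\,\sigma^{(D-d)/2}\,\frac{\sqrt{\mathcal D}}{\sigma^2}.$$
The coefficient of $\sqrt{\mathcal D}/\sigma^2$ is at most $Ct^C\sigma^{(D-d)/D}$, which is bounded. ∎

### B.3 Proof of Theorem 5

(a) Given $y$, the accepted anchors are independent with law $Q^y$, and the expected number of draws is $2/Qw_y$. The inner product in (4) therefore has conditional mean $|x-m_Q(y)|^2$. Its prefactor is the density of $\mathcal N(0,I_D)$ relative to $\mathcal N(0,\frac23I_D)$. This proves unbiasedness, with integrability supplied by (S8).

Under (7), $Qw_y\ge C_0^{-1}\sigma^de^{-\langle Z'\rangle^2/2}$. The density of $Z'$ is proportional to $e^{-3|z|^2/4}$, so the expected number of draws is at most $C\sigma^{-d}$. By the moment bound in Lemma S4(a), the second moment of the loss is at most $C\sigma^4\,\mathbb E[e^{|Z|^2/4}\langle Z\rangle^4]\le C\sigma^4$.

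(b) At $y=x+\sigma z$,
$$m_{P'}(y)-x=\vartheta_\sigma(z)\{m_P(y)-x\},\qquad\vartheta_\sigma(z)=\frac{(1-\sigma^d)Pw_y}{(1-\sigma^d)Pw_y+\sigma^de^{-|z|^2/2}}.$$
By Lemma S4(a), $\vartheta_\sigma(z)$ converges to a limit $\vartheta(z)\in(0,1)$, and
$$\sigma^{-2}\{\ell_\infty(x;P)-\ell_\infty(x;P')\}\to\mathbb E\big[|\Pi_xZ|^2\{1-\vartheta(Z)^2\}\big]>0 .$$
Run the procedure on draws from $P$, and let $N$ be the number it uses. Run it again with the same randomness, replacing each draw by $x$ independently with probability $\sigma^d$. The second run sees draws from $P'$.

The two outputs differ with probability at most $\sigma^d\,\mathbb EN$. Unbiasedness and Cauchy–Schwarz then give
$$c\sigma^2\le2\sqrt{C_1}\,\sigma^2\,(\sigma^d\,\mathbb EN)^{1/2}$$
for small $\sigma$, which is the claim. ∎

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32, 405–431.

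Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.

Cardoso, G., Samsonov, S., Thin, A., Moulines, E., and Olsson, J. (2022). BR-SNIS: bias reduced self-normalized importance sampling. *NeurIPS*.

Deng, M., Li, H., Li, T., Du, Y., and He, K. (2026). Generative modeling via drifting. arXiv:2602.04770.

Frongillo, R., Kimpara, D., and Waggoner, B. (2023). Proper losses for discrete generative models. *ICML*.

Gneiting, T., and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 359–378.

Graf, S., and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6, 695–709.

Li, K., and Malik, J. (2018). Implicit maximum likelihood estimation. arXiv:1809.09087.

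Tan, S., Yang, S., Courville, A., Panda, R., and Shen, Y. (2025). Scaling stick-breaking attention: an efficient implementation and in-depth study. *ICLR*.

Thiede, L. A., and Brahma, P. P. (2019). Analyzing the variety loss in the context of probabilistic trajectory prediction. *ICCV*. arXiv:1907.10178.

Tian, X., and Shen, X. (2026). Manifold-aligned generative transport. arXiv:2602.19600.

van Opheusden, B., Acerbi, L., and Ma, W. J. (2020). Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Computational Biology*, 16, e1008483.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*, 23, 1661–1674.

Wenliang, L. K., and Kanagawa, H. (2020). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.

Wilkinson, R. D. (2013). Approximate Bayesian computation (ABC) gives exact results under the assumption of model error. *Statistical Applications in Genetics and Molecular Biology*, 12, 129–141.

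Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28, 139–149.

Zhang, J., Deng, Z., Lu, J., Wang, Z., and Zhang, R. (2026). Analytical correction for subsampling bias in drifting models. arXiv:2604.27239.

Zhang, M., Key, O., Hayes, P., Barber, D., Paige, B., and Briol, F.-X. (2022). Towards healing the blindness of score matching. arXiv:2209.07396.
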